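# A Treewidth Barrier for Exact Augmentation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firla, Spille and Weismantel introduced a network whose negative paths and cycles decide whether a bipartite $\mathfrak b$-matching is optimal. We ask for which graphs any small network can do this, for every $\mathfrak b$ and every simple $\mathfrak b$-matching. The network may have auxiliary nodes, and its arc weights may be arbitrary linear functions of the objective.

Let $\tau$ be the largest treewidth of a non-bipartite 2-edge-connected subgraph of a graph on $n$ vertices. Networks of size $n^{O(\tau+1)}$ always suffice. In every graph with large $\tau$, some $\mathfrak b$-matching requires size $2^{\Omega(\tau^{1/10})}$. Hence a class of graphs has exact networks of quasi-polynomial size if and only if $\tau$ is polylogarithmic on it.

For planar graphs, and for all graphs excluding a fixed minor, the lower bound improves to $2^{\Omega(\tau)}$. The lower bounds hold for all $(\max,+)$-programs that test optimality. For these programs the bound $2^{\Omega(\tau)}$ is tight, up to the constant in the exponent and a factor polynomial in $n$.

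**Key words:** primal algorithm, augmentation network, $\mathfrak b$-matching, treewidth, dynamic programming, lower bound

## 1 One Network versus All Networks

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices and let $\mathfrak b\in\mathbb Z_+^V$. Our subject is the weighted $\mathfrak b$-matching problem

$$\max c^Tx:\quad x(\delta(v))\le \mathfrak b_v\ \ (v\in V),\quad x\in\{0,1\}^E. \tag{1}$$

A primal algorithm for (1) has to answer the following question in each iteration.

> **Optimality Test**
> Given a $\mathfrak b$-matching $M$ and an objective $c$, is there a $\mathfrak b$-matching of larger weight?

Firla, Spille and Weismantel [FSW99] attach a network $\mathcal N(x)$ to every feasible point of an intersection of two 0/1-programs. For bipartite $\mathfrak b$-matching it is exact: $M$ is optimal if and only if $\mathcal N(M)$ has no negative $r$-$s$-path or cycle. They also prove a converse. If all constraints define 0/1-facets, then exactness forces the problem to be a bipartite $\mathfrak b$-matching problem.

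This converse concerns one particular construction. To see how far a better construction could go, we admit all of them.

**Definition 1 (Augmentation network).** *An* augmentation network *is a digraph with a label $t(a)\in\mathbb R^E$ on each arc $a$. Under the objective $c$, the arc has weight $-c^Tt(a)$. The network is* exact *for $(G,\mathfrak b,M)$ if, for every $c\in\mathbb R^E$, it has a negative directed cycle precisely when $M$ is not $c$-optimal. Its* size *is its number of arcs.*

The network $\mathcal N(M)$ takes this form once $r$ and $s$ are identified. A network may depend on $G$, $\mathfrak b$ and $M$ in any way, and its cycles need not correspond to feasible steps. We also consider the dynamic programs that generalize shortest path computations.

**Definition 2 (Program).** *A* $(\max,+)$-program *of length $\ell$ is a sequence of functions $f_1,\dots,f_\ell$ of $c$. Each $f_i$ is a linear form, or equals $f_j+f_k$ or $\max(f_j,f_k)$ with $j,k<i$. The program is* exact *for $(G,\mathfrak b,M)$ if, for every $c\in\mathbb R^E$, we have $f_\ell(c)\le0$ precisely when $M$ is $c$-optimal.*

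Let $\nu(G)$ be the least number such that, for every $\mathfrak b$, every $\mathfrak b$-matching of $G$ has an exact network of at most that size. Define $\sigma(G)$ in the same way for programs.

A *part* of $G$ is a connected component of the graph that remains when all bridges are deleted. Let $\tau(G)$ be the largest treewidth of a non-bipartite part, with $\tau(G)=0$ for bipartite $G$.

**Theorem 3** *Write $\tau=\tau(G)$.*

*(a) Every graph satisfies $\nu(G)\le n^{O(\tau+1)}$ and $\sigma(G)\le 2^{O(\tau)}n^{O(1)}$.*

*(b) There are constants $\gamma>0$ and $\tau_0$ such that every graph with $\tau\ge\tau_0$ satisfies $\nu(G),\sigma(G)\ge 2^{\gamma\tau^{1/10}}$.*

*(c) For every graph $H$ there are $\gamma_H>0$ and $\tau_H$ such that every $H$-minor-free graph with $\tau\ge\tau_H$ satisfies $\nu(G),\sigma(G)\ge2^{\gamma_H\tau}$.*

**Corollary 4** *Let $\mathcal G$ be a class of graphs.*

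*(i) $\nu$ is quasi-polynomial in $n$ on $\mathcal G$ if and only if $\tau$ is polylogarithmic in $n$ on $\mathcal G$.*

*(ii) If $\mathcal G$ excludes a fixed minor, then $\sigma$ is polynomial on $\mathcal G$ if and only if $\tau=O(\log n)$ on $\mathcal G$.*

*(iii) If $\mathcal G$ is closed under minors, then $\nu$ is polynomial on $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.*

For example, a square grid joined to a triangle by a bridge has exact networks of polynomial size. If the triangle shares a vertex with the grid instead, size $2^{\Omega(\sqrt n)}$ is necessary.

The classical lower bounds for matching answer other questions. Jerrum and Snir [JS82] treat programs that compute the optimal value (see also [J15]), and Fiorini and Pashkovich [FP15] treat networks whose paths describe the whole perfect matching polytope. Both bounds are exponential already for bipartite graphs, where $\nu$ and $\sigma$ are polynomial. Rothvoss's bound on extended formulations [R17] does not carry over to optimality tests either: Ventura and Eisenbrand [VE03] give a compact linear program that tests the optimality of a perfect matching.

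Closest in form to Theorem 3 is the work of Korhonen [K21]. He proves bounds exponential in the treewidth, for each individual graph of bounded degree or with a fixed excluded minor, on programs that compute the maximum weight of a stable set. We follow his plan of extracting large separators from a program. His argument uses that the program only ever forms feasible solutions. An optimality test can form arbitrary nonnegative combinations of augmentation vectors, and Section 3 supplies the tool needed to handle them.

Section 2 proves the upper bounds. Section 3 introduces configurations, called switchboards, that force every exact program to be long. In Section 4 we find a large switchboard in every graph with large $\tau$.

## 2 An Augmentation Network and the General $\mathfrak b$-Matching Problem

Fix $\mathfrak b$ and $M$. Call $Z\subseteq E$ *admissible* if $M\triangle Z$ is a $\mathfrak b$-matching. From now on we reverse the signs of the coordinates in $M$, both in objectives and in labels. The step from $M$ to $M\triangle Z$ then has gain $c^T\chi^Z$, and the cone of feasible directions is

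$$K:=\operatorname{cone}\{\chi^Z: Z\text{ admissible}\}\subseteq\mathbb R_+^E .$$

For $x\in\mathbb R^E$ put

$$d_x(v):=x(\delta(v)\setminus M)-x(\delta(v)\cap M),$$

and write $d_Z$ for $d_{\chi^Z}$. A set $Z$ is admissible if and only if $d_Z(v)\le\mathfrak b_v-|M\cap\delta(v)|$ for all $v$. If the right hand side is zero, we call $v$ *saturated*. In that case $d_x(v)\le0$ is valid for $K$.

A program determines finite sets $X_i\subseteq\mathbb R^E$ with $f_i(c)=\max\{c^Tt:t\in X_i\}$. A linear form gives a singleton, a sum gives $X_j+X_k$, and a maximum gives $X_j\cup X_k$.

**Proposition 5** *A program is exact if and only if $\operatorname{cone}X_\ell=K$. A network is exact if and only if the label sums of its directed cycles generate $K$. Moreover, $\sigma(G)=O(\nu(G)^3+1)$.*

**Proof.** Exactness says that two finitely generated cones have the same polar. This gives the first two claims.

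Consider a network with $m$ arcs and no isolated nodes. In $O(m^3)$ operations, the Bellman–Ford recursion computes the largest gain of a $u$-$v$-walk with $j$ arcs, for all $u,v$ and $j\le m$ for which such a walk exists. The maximum of zero and the values with $u=v$ is positive precisely when there is a negative cycle. □

A trail is *alternating* if its edges lie alternately in and outside $M$. Call an admissible alternating trail *elementary* if it has no proper closed subtrail of positive even length.

**Lemma 6** *The elementary trails generate $K$. Every vertex has degree at most four in an elementary trail.*

**Proof.** Let $Z$ be admissible. At each vertex, pair edges of $Z\cap M$ with edges of $Z\setminus M$ as long as possible. This splits $Z$ into alternating trails $Z'$. Each $d_{Z'}(v)$ lies between $0$ and $d_Z(v)$, so each $Z'$ is admissible.

A proper closed subtrail of even length has $d=0$, and its removal leaves an admissible alternating trail. Repeating this step gives elementary trails.

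In an elementary trail a vertex occupies at most one odd and at most one even position. The only exception is that it may be both ends of a closed trail, and each end contributes just one edge. □

**Proof of Theorem 3(a).** In each bipartite part, with colour classes $V_1,V_2$, direct the edges outside $M$ from $V_1$ to $V_2$ and the edges of $M$ from $V_2$ to $V_1$. All directed cycles are admissible. We put one copy of each such digraph into the network, labelled by unit vectors.

Let $Z$ be an elementary trail that is not one of these cycles. Then $d_Z$ is zero or of the form $\pm e^u\pm e^v$, so only $O(n^2)$ vectors $d_Z$ occur. A bridge lies in $Z$ if and only if the sum of $d_Z$ over one of its sides is odd. Thus $d_Z$ determines the bridges in $Z$, and with them the vector $d_{Z\cap E(L)}$ for every part $L$.

Fix one of the vectors $d_Z$. A *piece* for $L$ is a set $Y\subseteq E(L)$ with $d_Y=d_{Z\cap E(L)}$. Any choice of one piece per part, together with the prescribed bridges, is admissible. For each part we build a labelled digraph with an entry and an exit, all of whose entry-exit paths describe pieces.

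- Let $L$ be bipartite. A trail cannot return across a bridge, so $Z\cap E(L)$ is a subtrail of $Z$. It is therefore empty or a directed path, whose ends are determined by $d_Z$. In the first case we take a single node. In the second we take a copy of the oriented part, with these ends as entry and exit.
- Let $L$ be non-bipartite, of pathwidth $p$. Decide on the edges one at a time along a path decomposition. Record the current values $d_Y(v)\in\{-4,\dots,4\}$ on the bag, and check the final value when $v$ leaves the bag. This gives an acyclic digraph with $9^pn^{O(1)}$ arcs. Its paths describe, among others, all pieces of maximum degree at most four.

Connect these digraphs in series by arcs with label zero. Close the series with an arc labelled by the characteristic vector of the prescribed bridges. Do this separately for each vector $d_Z$.

A directed cycle of the resulting network either stays in a copy of a bipartite part or selects one piece per part. Hence it describes an admissible set. By Lemma 6 every elementary trail is described, and the network is exact. Since $p=O((\tau+1)\log n)$ by [KS93], its size is $n^{O(\tau+1)}$.

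For a program, run the same recursion on a tree decomposition of each non-bipartite part. This takes $2^{O(\tau)}n^{O(1)}$ operations. In the bipartite parts, use the Bellman–Ford recursion for walks and closed walks with at most $n$ arcs. Add up the contributions for each vector $d_Z$, and take the maximum of these sums, the closed walk values and zero. A walk differs from a path only by admissible cycles, so the generated cone is again $K$. □

## 3 Switchboard Augmentation Vectors

We now construct many augmentation vectors that a short program cannot generate together. Each consists of two disjoint directed paths whose starting points are joined by a trail. The two paths compete for a collection of arcs, and they reach these arcs in different orders.

Let $S$ be a set of at least two *sites* with two linear orders, one for each of two *tracks* $P$ and $Q$. A *link* of a track is a pair of sites that are consecutive in its order. The links of both tracks form a multigraph $\Gamma$ on $S$.

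**Definition 7 (Switchboard).** *A* switchboard *is a digraph $D$ built as follows.*

- *At every site $v$, each track has two* lanes, *numbered 0 and 1. Each lane has an entry vertex and an exit vertex. In lane 0 an arc leads from the entry to the exit.*
- *Every site $v$ has a* shared arc *on two new vertices. Its tail receives arcs from the entries of both lanes 1. Its head sends arcs to the exits of both lanes 1.*
- *For every link $(u,v)$ of a track, two disjoint* direct arcs *join the two exits of that track at $u$ to its two entries at $v$. Either pairing is allowed. There is also a* middle arc *on two new vertices. Its tail receives arcs from both exits, and its head sends arcs to both entries.*
- *Track $T$ starts with an arc $\rho_T$ leaving a source $s_T$, whose head sends arcs to both entries at the first site. It ends symmetrically with an arc entering a sink $t_T$.*

The digraph has $O(|S|)$ vertices, and its underlying graph has maximum degree three.

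For $\beta\in\{0,1\}^S$ let $P_\beta$ be the $s_P$-$t_P$-path along track $P$ that uses lane $\beta_v$ at each site $v$. On each link it takes a direct arc if one fits, and the middle arc otherwise. Define $Q_\beta$ in the same way with lanes $1-\beta_v$.

The paths $P_\beta$ and $Q_\beta$ are vertex-disjoint, and each shared arc lies on exactly one of them. The direct or middle arc used on a link is the *$\beta$-marker* of that link. Whether the marker of $(u,v)$ is direct or middle determines $\beta_u+\beta_v \bmod 2$.

We keep these names for subdivisions of $D$. A marker, or an arc $\rho_T$, then means the first edge of the corresponding path.

**Definition 8** *The triple $(G,\mathfrak b,M)$* carries *$D$ if $G$ contains a subdivision of $D$, and an $s_P$-$s_Q$-trail $R$ that has no other vertex in common with it, such that*

*(i) every directed path of the subdivision is alternating, and so is the trail $(\rho_P,R,\rho_Q)$;*

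*(ii) the two sinks are not saturated, and all other vertices of the subdivision and of $R$ are saturated.*

Assume that this holds, and let $D$ denote the subdivision. Consider the face

$$F:=\{x\in K:\ \operatorname{supp}x\subseteq D\cup R,\ \ d_x(v)=0\text{ for all }v\ne t_P,t_Q\}$$

of $K$. For every $\beta$, the trail $Z_\beta:=P_\beta\cup R\cup Q_\beta$ is admissible and $\chi^{Z_\beta}\in F$.

**Lemma 9** *Every $x\in F$ satisfies flow conservation at all vertices of $D$ other than the sources and sinks, and $x_{\rho_P}=x_{\rho_Q}$. If $D\cap\operatorname{supp}x$ is acyclic, then $x_e\le x_{\rho_P}$ for all $e\in D$.*

**Proof.** Since $F$ is a face, it suffices to treat $x=\chi^Z\in F$ with $Z$ admissible. By (i), at an inner vertex of $D$ either all entering edges lie in $M$ and no leaving edge does, or the reverse holds. So $d_Z(v)=0$ means flow conservation.

Every vertex of $R$ has even degree in $Z$. The only edges of $D\cup R$ that leave $V(R)$ are $\rho_P$ and $\rho_Q$. Hence $Z$ contains both of them or neither.

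If $Z\cap D$ is nonempty and acyclic, following its arcs backwards leads to a source. Then $x_{\rho_P}=1$. □

Call $x\in F$ a *$\beta$-vector* if $D\cap\operatorname{supp}x=P_\beta\cup Q_\beta$. By Lemma 9, such a vector is constant on $P_\beta\cup Q_\beta$. Call a set of sites *parallel* if the two orders agree on it and no link joins two of its members.

The next lemma restricts the ways in which two such vectors can exchange summands without leaving $K$.

**Lemma 10** *Let $\beta$ and $\beta'$ differ only within a parallel set. Let $x$ be a $\beta$-vector and $x'$ a $\beta'$-vector. Suppose that $0\le y\le x$, that $0\le y'\le x'$, and that*

$$x-y+y'\in K,\qquad x'-y'+y\in K.$$

*If $\beta_v\ne\beta'_v$, then $y$ has the same value on the $\beta$-markers of all links at $v$.*

**Proof.** We first show that $D':=P_\beta\cup P_{\beta'}\cup Q_\beta\cup Q_{\beta'}$ is acyclic. Each track is acyclic. Within $D'$ the tracks meet only in the shared arcs of sites where $\beta$ and $\beta'$ differ. A directed cycle would have to pass through such arcs. From one of them to the next it follows a single track, so it advances in the common order of the parallel set. It can therefore never close.

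Put $\Delta:=y-y'$. The vectors $x-\Delta$ and $x'+\Delta$ lie in $K$ and add up to $x+x'\in F$. Hence both lie in $F$, and their supports meet $D$ only in $D'$. In particular, $\Delta$ satisfies flow conservation at the inner vertices of $D$.

Call an edge *common* if it lies both in $P_\beta\cup Q_\beta$ and in $P_{\beta'}\cup Q_{\beta'}$. For a common edge $e$ we have $x_e=x_{\rho_P}$ and $x'_e=x'_{\rho_P}$. Lemma 9 applied to $x-\Delta$ gives $\Delta_e\ge\Delta_{\rho_P}$. Applied to $x'+\Delta$ it gives the reverse inequality. Thus $\Delta$ has one value $\lambda$ on all common edges.

Now let $\beta_v\ne\beta'_v$. By the symmetry of the tracks we may assume that the shared arc of $v$ lies on $P_\beta$ and on $Q_{\beta'}$. Its edges are common.

The vectors $\beta$ and $\beta'$ agree at all neighbours of $v$ in $\Gamma$. Hence $P_\beta$ and $P_{\beta'}$ separate before $v$, directly after a common edge. They rejoin after $v$, directly before a common edge. The same holds for $Q_\beta$ and $Q_{\beta'}$.

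Between these vertices, flow conservation makes $\Delta$ constant on each of six paths. We denote its values by

- $p_1,p_2$ on $P_\beta$ before and after the shared arc, and $p$ on $P_{\beta'}$;
- $q_1,q_2$ on $Q_{\beta'}$ before and after the shared arc, and $q$ on $Q_\beta$.

Conservation at the two ends of the shared arc, and at the two vertices where $Q_\beta$ and $Q_{\beta'}$ separate and rejoin, yields

$$p_1+q_1=p_2+q_2=q+q_1=q+q_2=\lambda .$$

So $p_1=p_2=q$. The three corresponding paths contain the $\beta$-markers of all links at $v$. On them $y'=0$, and hence $y=\Delta$. □

We use the following theorem of Seymour and Thomas [ST93]. A graph of treewidth $w-1$ has a *bramble* of order $w$. This is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge, such that no set of fewer than $w$ vertices meets all of them.

**Theorem 11** *Suppose that $(G,\mathfrak b,M)$ carries a switchboard whose sites can be partitioned into $r\ge2$ parallel sets. Let $w-1$ be the treewidth of $\Gamma$. Then every exact program has length*

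$$\ell\ \ge\ \frac{2^{w/(3r)}}{r+2}.$$

**Proof.** By Proposition 5, $\chi^{Z_\beta}$ is a nonnegative combination of vectors in $X_\ell\subseteq K$. Those with positive coefficient lie in $F$ and have support in $Z_\beta$. One of them is positive on $\rho_P$, so it is a $\beta$-vector. Call it $x^\beta$.

*Step 1: Derivations.* For each $\beta$ we trace $x^\beta$ back through the program, starting with the pair $(\ell,x^\beta)$. Suppose that we have reached $(i,z)$ with $z\in X_i$.

- If $f_i=f_j+f_k$, write $z=z_1+z_2$ with $z_1\in X_j$ and $z_2\in X_k$. Continue with $(j,z_1)$ and $(k,z_2)$.
- If $f_i$ is a maximum, continue with $(j,z)$ for one argument $f_j$ with $z\in X_j$.

By induction, every pair reached satisfies

$$x^\beta-z+X_i\subseteq X_\ell\subseteq K. \tag{2}$$

Let $\mu^i$ be the coordinatewise minimum of $X_i$. Since $K$ is nonnegative, (2) gives

$$0\le z-\mu^i\le x^\beta. \tag{3}$$

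A similar passage to nonnegative labels is used in [FP15].

Let $\Lambda(i,z)$ be the set of links on whose $\beta$-marker $z-\mu^i$ is positive. It is empty if $f_i$ is a linear form. For $(\ell,x^\beta)$ it contains all links: every marker is avoided by some $x^{\beta'}$, so $\mu^\ell$ vanishes on markers. For a sum we have

$$\Lambda(i,z)=\Lambda(j,z_1)\cup\Lambda(k,z_2). \tag{4}$$

For a maximum put $C_{ij}:=\operatorname{supp}(\mu^j-\mu^i)$, a set that does not depend on $\beta$. Since $\mu^i\le\mu^j\le z$, we have $C_{ij}\subseteq\operatorname{supp}x^\beta$ and

$$\Lambda(i,z)=\Lambda(j,z)\cup\{\text{links whose }\beta\text{-marker lies in }C_{ij}\}. \tag{5}$$

*Step 2: A large boundary.* For a set $\Lambda$ of links, let $\partial\Lambda$ be the set of sites incident both with a link in $\Lambda$ and with a link outside $\Lambda$. We claim that the derivation of every $x^\beta$ contains one of the following:

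(A) a pair $(i,z)$ with $|\partial\Lambda(i,z)|\ge w/3$;

(B) a step (5) in which the second set on the right covers at least $w/3$ sites.

Fix a bramble of order $w$ in $\Gamma$. Call $\Lambda$ *large* if it contains all links incident with some member of the bramble. The set of all links is large, and the empty set is not.

Choose a pair of the derivation with $\Lambda=\Lambda(i,z)$ large and $i$ minimal. Write $\Lambda=\Lambda_1\cup\Lambda_2$ as in (4) or (5). Then $\Lambda_1$ is not large, and in case (4) neither is $\Lambda_2$. Let $W$ be $\partial\Lambda_2$ in case (4), and the set of sites covered by $\Lambda_2$ in case (5).

If the claim fails, some member $B$ of the bramble avoids $\partial\Lambda\cup\partial\Lambda_1\cup W$. If a connected set avoids the boundary of a link set, then all or none of its incident links belong to that set. Some link is incident both with $B$ and with the member that makes $\Lambda$ large. Hence all links at $B$ lie in $\Lambda$.

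None of these links lies in $\Lambda_1$, because $\Lambda_1$ is not large. None lies in $\Lambda_2$, for the same reason in case (4) and by the choice of $W$ in case (5). This contradiction proves the claim.

*Step 3: Counting.* In case (A), one of the $r$ parallel sets $I$ satisfies $|I\cap\partial\Lambda(i,z)|\ge w/(3r)$. Fix $i$ and $I$. Let $\beta$ and $\beta'$ both have this property, with pairs $(i,z)$ and $(i,z')$, and suppose that they agree outside $I$.

By (2) and (3), Lemma 10 applies with $y=z-\mu^i$ and $y'=z'-\mu^i$. It shows that $\beta'$ agrees with $\beta$ on $\partial\Lambda(i,z)$. For fixed values outside $I$, there are thus at most $2^{|I|-w/(3r)}$ such vectors. So a fixed $i$ accounts for at most a fraction $r2^{-w/(3r)}$ of all $\beta$ in case (A).

In case (B), fix $i$, $j$ and one $\beta$ for which this step occurs. Any other such $\beta'$ satisfies $C_{ij}\subseteq\operatorname{supp}x^{\beta'}$. It therefore has the same markers as $\beta$ on a set of links covering at least $w/3$ sites. This prescribes $\beta'_u+\beta'_v\bmod2$ on these links. They contain a forest with at least $w/6$ edges, which gives that many independent equations. So the step accounts for at most a fraction $2^{-w/6}$.

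For each $i$ there are at most two choices of $j$. Altogether,

$$1\le\ell\,\big(r2^{-w/(3r)}+2\cdot2^{-w/6}\big)\le\ell\,(r+2)\,2^{-w/(3r)}.\qquad\square$$

Winding the two tracks into a double spiral gives a planar switchboard to which the theorem applies.

**Example 12 (The spiral $D_k$).** For $k\ge2$ take sites $A_i,B_i$ with $1\le i\le k^2$. Order them by the following positions.

| | $A_i$ | $B_i$ |
|---|---|---|
| position on $P$ | $i$ | $i+k+\frac12$ |
| position on $Q$ | $i$ | $i+\frac12$ |

Both orders agree on the $A_i$, and both agree on the $B_i$. Splitting each family by the parity of $i$ gives four parallel sets.

The pairs $A_iB_i$, $B_iA_{i+1}$ and $A_{i+k}B_i$ are links whenever these sites exist. Contracting the links $A_iB_i$ gives a graph on $\{1,\dots,k^2\}$ in which $i$ is adjacent to $i+1$ and $i+k$. This graph contains the $k\times k$ grid, so $\Gamma$ has treewidth at least $k$. By Theorem 11, a triple that carries $D_k$ requires

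$$\ell\ge 2^{k/12}/6. \tag{6}$$

To draw $D_k$, let the position $\theta$ range over $[0,k^2+k+1]$. Place position $\theta$ of both tracks at angle $2\pi\theta/k$. Use radius $6k-2\theta/k$ for $P$ and radius $6k-2\theta/k-1$ for $Q$. The two positions of each site are then joined by a radial segment of length one, and so are the two sinks. These segments are disjoint and cross no track.

Thicken each track to a narrow band. At each site, put lane 1 on the side of the band that faces the segment, and put the shared arc between the two bands. No crossing arises, because both tracks run in the same direction. Let the direct arcs follow the sides of the bands, with the middle arcs between them. This fixes the pairings left open in Definition 7.

We obtain a plane drawing of $D_k+t_Pt_Q$ with both sources on the outer face. It lies in a square of side $O(k)$, and every unit cell contains $O(1)$ vertices and edge segments.

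**Example 13 (Ordinary matchings).** Split every vertex $u$ of a switchboard, except the sinks, into $u^-$ and $u^+$. Attach the entering arcs to $u^-$ and the leaving arcs to $u^+$, and let $M$ consist of new edges $u^-u^+$. The result is a bipartite subdivision of the switchboard, since every vertex has in-degree or out-degree at most one. Add the single edge $R=s_P^-s_Q^-$ and set $\mathfrak b\equiv1$. Then Definition 8 is satisfied.

For $D_k$ this gives a planar graph of maximum degree three that is bipartite apart from one edge. Its matching problem reduces to two bipartite matching problems. Nevertheless, every exact network or program for $M$ has size $2^{\Omega(\sqrt n)}$.

## 4 Grid Minors vs. Small Networks

It remains to find a spiral in an arbitrary non-bipartite part with a large grid minor. We need a bipartite subdivision of the spiral and a trail $R$ of the correct parity. Subdivisions with prescribed parities in graphs of large treewidth go back to Thomassen [T88]. Gollin and Wiederrecht [GW23] relate the treewidth of non-bipartite blocks to grids with one parity break. For Theorem 3(c) we need a version for parts that loses only a constant factor.

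We use three known facts. Here the $g$-grid is the $g\times g$ grid.

- A graph of treewidth $t$ has an $\Omega(t^{1/10})$-grid minor [CT21].
- For fixed $H$, an $H$-minor-free graph of treewidth $t$ has an $\Omega(t)$-grid minor [DH08]. This covers planar graphs.
- A graph that has a minor of maximum degree three contains a subdivision of that minor.

**Lemma 14** *A graph with a $g$-grid minor has a bipartite subgraph with an $\Omega(g)$-grid minor.*

**Proof.** Delete the vertical edges of the $g$-grid in a chessboard pattern. What remains has maximum degree three, so the given graph contains a subdivision $W$ of it. The graph $W$ has $g$ disjoint rows. It also has $\lfloor g/2\rfloor$ disjoint connected double columns, each of which meets every row.

Let $Y$ contain one vertex from each row. Deleting fewer than $\lfloor g/2\rfloor$ vertices spares a double column and more than half of the rows. It therefore leaves a component with more than half of $Y$.

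Let $W'$ be the spanning bipartite subgraph formed by a maximum cut of $W$. As is well known, $W'$ contains at least half of the edges of every cut of $W$. Otherwise the symmetric difference of the two cuts would be a larger cut.

Let $t$ be the treewidth of $W'$. Some bag $X$ of an optimal tree decomposition, with $|X|\le t+1$, leaves at most half of $Y$ in each component of $W'-X$. The cuts around these components have total size at most $3|X|$ in $W'$, and hence at most $6|X|$ in $W$. Add one end of each of these edges to $X$. Deleting the enlarged set from $W$ leaves no component with more than half of $Y$.

Therefore $7(t+1)\ge\lfloor g/2\rfloor$. Since $W'$ is planar, it has an $\Omega(g)$-grid minor. □

**Lemma 15** *Let $L$ be 2-edge-connected and non-bipartite, and let $U$ be a connected, properly 2-coloured subgraph. Then $L-E(U)$ contains a trail, possibly closed, with both ends and no inner vertex in $U$, whose length is odd if and only if its ends have the same colour.*

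**Proof.** Extend the colouring arbitrarily to $L$, and call an edge *bad* if its ends have the same colour. A trail has the required parity precisely when it contains an odd number of bad edges.

Delete $E(U)$ and identify $V(U)$ to one vertex $u$, keeping loops. The result is 2-edge-connected. An odd cycle of $L$ becomes an edge set with even degrees and an odd number of bad edges. Hence some cycle $C$ of the new graph has an odd number of bad edges.

If $C$ contains $u$, it gives the desired trail. Otherwise take two edge-disjoint paths from $u$ to $C$, each meeting $C$ only in its last vertex. Their ends divide $C$ into two sections, one of which is empty if the ends coincide. One of the two sections completes the paths to a closed trail with an odd number of bad edges. □

**Theorem 16** *There are constants $\alpha>0$ and $g_0$ with the following property. If a non-bipartite part $L$ of $G$ has a $g$-grid minor with $g\ge g_0$, then there are $\mathfrak b$ and $M$ such that $(G,\mathfrak b,M)$ carries $D_k$ for some $k\ge\max(2,\alpha g)$.*

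**Proof.** Take three disjoint copies of the undirected graph $D_k+t_Pt_Q$. Join them in a ring by an edge from $s_Q$ in each copy to $s_P$ in the next. The resulting graph $U_k$ has maximum degree three. It is 2-edge-connected, because every edge lies on a cycle that passes through each copy along some $P_\beta$, the edge $t_Pt_Q$ and $Q_\beta$.

By Example 12, $U_k$ has a plane drawing in a square of side $O(k)$ with $O(1)$ vertices and edge segments per unit cell. Put the drawing in general position with respect to the cells. Up to homeomorphism, only finitely many cell contents occur. Each can be redrawn in a grid of fixed size, with the crossing points on each side of the cell in standard positions. Gluing these grids shows that $U_k$ is a minor of an $O(k)$-grid.

By Lemma 14, the part $L$ therefore contains a bipartite subdivision $U$ of $U_k$ with $k=\Omega(g)$. Let $V_1,V_2$ be its colour classes.

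Apply Lemma 15 to $L$ and $U$, and let $T$ be the resulting trail. The graph $U\cup T$ is 2-edge-connected and non-bipartite. One of the three subdivided copies contains neither end of $T$. Let $D$ be the switchboard in this copy, and let $U'$ be the copy without its two sources. Then $U'$ is connected, and the only further edges of $U\cup T$ that meet it are $\rho_P$ and $\rho_Q$.

Now apply Lemma 15 to $U\cup T$ and $U'$. The resulting trail must have the form $(\rho_P,R,\rho_Q)$, where $R$ is an $s_P$-$s_Q$-trail avoiding $U'$. Its parity says that $R$ has odd length if and only if $s_P$ and $s_Q$ have the same colour.

Put into $M$ the edges of $D$ that are directed from $V_2$ to $V_1$. Then all directed paths of $D$ alternate. The edges $\rho_P$ and $\rho_Q$ are both in $M$ or both outside $M$ precisely when $R$ has odd length. We can therefore add every second edge of $R$ to $M$ so that $(\rho_P,R,\rho_Q)$ alternates.

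Finally set $\mathfrak b_v:=|M\cap\delta(v)|+1$ at the two sinks and $\mathfrak b_v:=|M\cap\delta(v)|$ elsewhere. Both conditions of Definition 8 hold. □

**Proof of Theorem 3(b) and (c).** A non-bipartite part of treewidth $\tau$ has a $g$-grid minor with $g=\Omega(\tau^{1/10})$. If $G$ excludes a fixed minor, then $g=\Omega(\tau)$. For large $\tau$, Theorem 16 and (6) give $\sigma(G)\ge2^{\Omega(g)}$. By Proposition 5, the same bound holds for $\nu(G)$ with a smaller constant. □

**Proof of Corollary 4.** Statement (i) follows from parts (a) and (b) of Theorem 3, and (ii) follows from (a) and (c). In (iii), bounded treewidth gives polynomial networks by (a). A minor-closed class of unbounded treewidth contains all grids and hence all planar graphs. These include the graphs obtained from $D_k$ in Example 13. □

Two gaps remain in Theorem 3. For general graphs the exponents $\tau^{1/10}$ and $\tau$ differ, and any improvement of the grid theorem carries over through Theorem 16. For networks, in contrast to programs, the bounds for graphs with an excluded minor differ by a factor $\log n$ in the exponent. The characterization also depends on the freedom to choose $\mathfrak b$. For $\mathfrak b\equiv1$ we obtain the upper bounds and Example 13, but no characterization.
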